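# Variance reduction by contact and sharp cheap control asymptotics for the stochastic obstacle problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well one deterministic control can make the solution of an obstacle problem with a random load follow a target as the control cost $\alpha$ tends to zero. We consider the Laplacian on a bounded Lipschitz domain in dimension $d\ge2$, unconstrained distributed controls, a regular deterministic target above a regular deterministic obstacle, and a nondeterministic additive load with finite fourth moments. Without the obstacle, no control affects the variance of the state. With it, the optimal expected cost is asymptotic to $C\alpha^{1/3}$ for $d\ge3$ and to $C\alpha^{1/3}|\log\alpha|^{2/3}$ for $d=2$. The constant is explicit for $d=2$ and is given by a variational problem for $d\ge3$. Optimal controls press the state onto the obstacle on a fine set, which then acts like a feedback. We compute its gain and, for $d=2$, the density of the contact spots.

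**Mathematics Subject Classification (2020).** Primary 49J40, 49J55; Secondary 35B27, 49J45, 31B15.

**Keywords.** Optimal control, stochastic obstacle problem, cheap control, scaling law, capacity, homogenization.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain and let $K_\psi:=\{z\in H_0^1(\Omega):z\ge\psi\}$. For $b\in H^{-1}(\Omega)$, we write $S(b)$ for the solution of

$$\text{Find } y\in K_\psi,\quad \langle-\Delta y-b,z-y\rangle\ge0\quad\text{for all } z\in K_\psi. \tag{VI}$$

Given a random load $f_\xi$ and a target $y_{\rm d}$, we study the optimal control problem

$$V(\alpha):=\min_{u\in L^2(\Omega)}\hat J_\alpha(u),\qquad \hat J_\alpha(u):=\tfrac12\mathbb E\big[\|S(u+f_\xi)-y_{\rm d}\|_{L^2}^2\big]+\tfrac\alpha2\|u\|_{L^2}^2. \tag{P$_\alpha$}$$

The control is chosen before the load is known. Problem (P$_\alpha$) belongs to the class for which Hertlein, Rauls, M. Ulbrich and S. Ulbrich [9] developed a bundle method and subgradient formulas. Stationarity systems, also for risk-averse objectives, were obtained in [3, 2]. These works keep $\alpha$ fixed. Here we ask what a deterministic control can achieve as $\alpha\to0$.

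Suppose that the target is regular and lies above the obstacle. If the load is deterministic, then $V(\alpha)=O(\alpha)$. If the load is random and the obstacle is removed, then the control only shifts the mean of the state, and the optimal value stays above a positive constant. Since the target keeps away from the obstacle, one might expect the same of (P$_\alpha$).

We show that the variance can be removed completely, and we find the exact price. Let $g:=y_{\rm d}-\psi$ and let $\sigma(x)$ be the standard deviation of the load at $x$. Under Assumption 2.1 below, and if $\sigma\not\equiv0$, Theorem 5.4 gives

$$V(\alpha)\sim\frac32\,\delta^2\int_\Omega g^{4/3}\sigma^{2/3}\,dx,\qquad
\delta:=\begin{cases}\big(\frac1{3\pi}\sqrt\alpha\,|\log\alpha|\big)^{1/3},&d=2,\\[2pt] \big(\frac{\kappa_d}2\sqrt\alpha\big)^{1/3},&d\ge3.\end{cases} \tag{1.1}$$

The constant $\kappa_d\in[2,\infty)$ is defined in (3.1) and depends only on $d$. We do not evaluate it in closed form.

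The following heuristic explains (1.1). The control pulls the state down to the obstacle in many spots of diameter about $\alpha^{1/4}$, which we call pins. Pins with capacity density $\mu$ add a term $\mu v$ to the equation for the fluctuation $v$ of the state. For large $\mu$, the variance then contributes $\sigma^2/(2\mu^2)$ per unit volume, while the cheapest pins cost $\delta^3g^2\mu$. The sum is smallest for

$$\mu=m/\delta,\qquad m:=(\sigma/g)^{2/3}. \tag{1.2}$$

Theorem 6.1 shows that every asymptotically optimal family of controls produces this gain.

The effect of many small holes is classical [12, 7], as are limits of oscillating obstacles [8]. The resulting capacitary measures describe generalized derivatives of $S$, see [13] and [9, Sect. 6]. The closest asymptotic result known to us is [4], where a prescribed number of small Dirichlet balls is placed so as to minimize a deterministic compliance. We also borrow from there the viewpoint of an optimal limit density. Shape optimization with an uncertain source is studied in [5], and control by a perforated obstacle in [15].

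In those works the Dirichlet region or the obstacle is itself the design variable. In (P$_\alpha$), neither the number, the shape nor the price of the holes is given. The contact set depends on the scenario, and it holds the state from one side only. We know of no earlier result on the limit of $V(\alpha)$, or on its rate, for a random load.

Section 2 fixes the setting, and Section 3 computes the cost of contact per unit of capacity. The lower bound is proved in Section 4 and the upper bound in Section 5. Section 6 describes the optimal states. Section 7 treats rough data and nonglobal minimizers, and shows that the fourth moment assumption is sharp.

## 2. Problem setting

Let $(\Xi,\mathcal A,P)$ be a probability space.

**Assumption 2.1.** The domain $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded and Lipschitz, and the data satisfy:

1. $y_{\rm d}\in H_0^1(\Omega)$ and $\Delta y_{\rm d}\in L^2(\Omega)$.
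2. $g=y_{\rm d}-\psi$ is the restriction of a function in $C^2(\mathbb R^d)$, and $g>0$ in $\Omega$.
3. $f\in L^4(\Xi\times\Omega)$.

This assumption is in force unless stated otherwise. We set $\bar f:=\mathbb E[f]$, $\tilde f:=f-\bar f$ and $\sigma:=\mathbb E[\tilde f^2]^{1/2}$. The symbol $\|\cdot\|$ denotes the $L^2$ norm in space, and $\|\cdot\|_D$ the norm of $L^2(D)$. Landau symbols refer to $\alpha\to0$. The constants $C,c>0$ do not depend on $\alpha$.

We use the following standard facts, see [10, Chap. II] and [14, Chaps. 4, 5].

**Lemma 2.2.**

1. *The operator $S:H^{-1}(\Omega)\to H_0^1(\Omega)$ is globally Lipschitz continuous.*
2. *For $b\in L^2(\Omega)$, the multiplier $\lambda:=-\Delta S(b)-b$ satisfies the Lewy–Stampacchia inequality $0\le\lambda\le(-\Delta\psi-b)^+$, and $\lambda\,(S(b)-\psi)=0$ a.e. In particular, $|\Delta S(b)|\le|b|+|\Delta\psi|$ and $S(b)\in H^2_{\rm loc}(\Omega)$.*
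3. *If $z\in H^1(\Omega)$ satisfies $z\ge\psi$, $-\Delta z\ge b$ and $z\ge0$ on $\partial\Omega$, then $S(b)\le z$.*

Part 1 and the compactness of $L^2(\Omega)\hookrightarrow H^{-1}(\Omega)$ imply that (P$_\alpha$) has a solution.

## 3. The cost of contact

Set $r:=\alpha^{1/4}$ and $\mathcal C:=\{\phi\in C_c^\infty(\mathbb R^d):\phi\le1\}$, and define

$$\mathcal E_\alpha(\phi):=\int_{\mathbb R^d}\phi^2+\alpha|\Delta\phi|^2\,dx,\qquad\mathcal E:=\mathcal E_1.$$

For $d\ge3$ and compact $K$, let $\operatorname{cap}K$ be the infimum of $\|\nabla\omega\|^2$ over all $\omega\in C_c^\infty(\mathbb R^d)$ with $\omega\ge1$ on $K$. We define

$$\kappa_d:=\inf\Big\{\frac{\mathcal E(\phi)}{\operatorname{cap}\{\phi=1\}}:\phi\in\mathcal C,\ \operatorname{cap}\{\phi=1\}>0\Big\}. \tag{3.1}$$

Since $\mathcal E(\phi)\ge2\|\nabla\phi\|^2$, we have $2\le\kappa_d<\infty$.

For $d=2$, Fourier inversion and the identity $(2\pi)^{-2}\int(1+|\zeta|^4)^{-1}d\zeta=\frac18$ give

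$$8\|\phi\|_{L^\infty}^2\le\mathcal E(\phi)\qquad\text{for all }\phi\in H^2(\mathbb R^2). \tag{3.2}$$

Equality holds for $\hat\phi=(1+|\zeta|^4)^{-1}$. By density and normalization, the infimum of $\mathcal E(\phi)$ over all $\phi\in\mathcal C$ with $\max\phi=1$ equals $8$.

With $\delta$ from (1.1), we have $r^2\le C\delta^3$ in all dimensions. For $d=2$, we also have $\log(1/\delta)\sim\frac16|\log\alpha|$.

### 3.1. Profiles of pins

The first lemma shows that almost touching the obstacle is as expensive as touching it. It uses Maz'ya's technique of smooth truncation, see [11, 1].

**Lemma 3.1.** *For every $\eta\in(0,1)$ there is $\epsilon\in(0,\eta)$ with the following property. For each $\phi\in\mathcal C$ there is $\phi^\flat\in\mathcal C$ with $\phi^\flat=1$ on $\{\phi\ge1-\epsilon\}$ and $\mathcal E(\phi^\flat)\le(1+\eta)\mathcal E(\phi)$.*

*Proof.* Let $w:=1+t-\phi$ with $t>0$. Integration by parts gives

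$$\int\frac{(\partial_iw)^4}{w^2}=3\int\frac{(\partial_iw)^2}{w}\,\partial_{ii}w.$$

Hence $\|(\partial_iw)^2/w\|\le3\|\partial_{ii}\phi\|\le3\|\Delta\phi\|$. Summing over $i$ and letting $t\to0$, we obtain

$$\big\||\nabla\phi|^2/(1-\phi)\big\|_{\{\phi<1\}}\le3d\,\|\Delta\phi\|. \tag{3.3}$$

Choose $\chi\in C^\infty(\mathbb R,[0,1])$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. For $s\le1$, set

$$T_n(s):=c_n\int_0^s\chi\big(-\tfrac1n\log(1-t)\big)\,dt,$$

where $c_n$ is determined by $T_n(1)=1$. Then $c_n\to1$, $0\le T_n'\le c_n$, $|T_n''(s)|\le C/(n(1-s))$, and $T_n=1$ on $[1-e^{-2n},1]$. By the chain rule and (3.3),

$$\|T_n(\phi)\|\le c_n\|\phi\|,\qquad\|\Delta T_n(\phi)\|\le(c_n+C/n)\|\Delta\phi\|.$$

Take $\phi^\flat:=T_n(\phi)$ and $\epsilon:=e^{-2n}$ with $n$ large. □

For $d\ge3$, let $\Gamma$ be the fundamental solution of $-\Delta$. For a probability measure $\nu$, we define the *resistance*

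$$R:=r^{2-d}\iint\Gamma(x-x')\,d\nu(x)\,d\nu(x')\quad(d\ge3),\qquad R:=\tfrac1{2\pi}\log(1/\delta)\quad(d=2).$$

**Lemma 3.2.** *For every $\eta>0$ there are $\phi\in\mathcal C$ and a bounded probability density $\nu$ such that the interior $O$ of $\{\phi=1\}$ contains $0$ and $\operatorname{supp}\nu$, and*

$$\limsup_{\alpha\to0}\frac{r^dR\,\mathcal E(\phi)}{2\delta^3}\le1+\eta. \tag{3.4}$$

*Proof.* For $d\ge3$, let $\phi_0$ be almost optimal in (3.1). The equilibrium probability measure of $\{\phi_0=1\}$ has energy $1/\operatorname{cap}\{\phi_0=1\}$, and mollification does not increase this energy. Take $\phi:=\phi_0^\flat$, let $\nu$ be a sufficiently fine mollification, and translate both. The claim follows from $2\delta^3=\kappa_dr^2$.

For $d=2$, the quotient in (3.4) tends to $\mathcal E(\phi)/8$. Take $\phi:=\phi_0^\flat$, where $\phi_0\in\mathcal C$, $\phi_0(0)=1$ and $\mathcal E(\phi_0)$ is close to $8$. Any bounded density $\nu$ supported in $O$ will do. □

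### 3.2. A bound for arbitrary contact sets

Set $\Lambda:=1/(\delta|\log\delta|)$. In the plane, the *logarithmic cutoff* with radii $a<a'$ is the radial function that equals $1$ up to radius $a$, vanishes beyond $a'$, and is harmonic in between. Its Dirichlet integral is $2\pi/\log(a'/a)$.

**Lemma 3.3.** *For every $\eta>0$ there are $\epsilon,C>0$ such that the following holds for all small $\alpha$ and all compactly supported $\phi\in H^2(\mathbb R^d)$ with $\phi\le1$.*

1. *There is $\omega\in H^1(\mathbb R^d)$ with $0\le\omega\le1$, $\omega=1$ a.e. on $\{\phi>1-\epsilon\}$, and*
$$\|\nabla\omega\|^2\le(1+\eta)\frac{\mathcal E_\alpha(\phi)}{2\delta^3},\qquad\|\omega\|^2\le C\Lambda^2\mathcal E_\alpha(\phi).$$
2. *If $d=2$, every $r|\log\alpha|$-separated subset of $\{\phi>1-\epsilon\}$ has at most $(1+\eta)\mathcal E_\alpha(\phi)/(8r^2)$ points.*

*Proof.* It suffices to obtain the factor $1+O(\eta)$ for small $\eta$. We may also assume $\phi\in\mathcal C$. Indeed, mollification preserves $\phi\le1$ and does not increase $\mathcal E_\alpha$. A subsequence of the associated functions $\omega$ converges weakly in $H^1$ and a.e., and for $d=2$ the mollifications converge uniformly.

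Put $\phi_r(x):=\phi(rx)$, so that $\mathcal E(\phi_r)=r^{-d}\mathcal E_\alpha(\phi)$. Tile $\mathbb R^d$ by closed cubes $Q_j$ of side $M\ge4$. Choose smooth $\chi_j$ with $0\le\chi_j\le1$ and $\chi_j=1$ on $Q_j$, supported in the concentric cube of side $M+2$, with $C^2$ norms bounded independently of $M$. Let $Z$ be the set of points at maximum-norm distance at most $1$ from the faces of the cubes. Then

$$\sum_j\mathcal E(\chi_j\phi_r)\le\mathcal E(\phi_r)+C\int_Z\phi_r^2+|\nabla\phi_r|^2+|\Delta\phi_r|^2\,dx.$$

The average of the last term over all translations of the tiling is at most $C\mathcal E(\phi_r)/M$. Thus, for some $M=M(\eta)$ and some translation,

$$\sum_j\mathcal E(\chi_j\phi_r)\le(1+\eta)r^{-d}\mathcal E_\alpha(\phi). \tag{3.5}$$

Take $\epsilon$ from Lemma 3.1 and set $K_j:=Q_j\cap\{\phi_r\ge1-\epsilon\}$. Only finitely many $K_j$ are nonempty.

Let $d\ge3$. Since $\chi_j\phi_r\in\mathcal C$, Lemma 3.1 and (3.1) give

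$$\kappa_d\operatorname{cap}K_j\le(1+\eta)\mathcal E(\chi_j\phi_r).$$

Let $U_j$ be the capacitary potential of $K_j$. Sobolev's inequality and $\operatorname{cap}K_j\le CM^{d-2}$ yield

$$|\{U_j>\eta\}|\le C(\operatorname{cap}K_j)^{d/(d-2)}\le C\operatorname{cap}K_j.$$

Set $\omega(x):=\max_j(U_j(x/r)-\eta)^+/(1-\eta)$. Then

$$\|\nabla\omega\|^2\le(1-\eta)^{-2}r^{d-2}\sum_j\operatorname{cap}K_j,\qquad\|\omega\|^2\le Cr^d\sum_j\operatorname{cap}K_j.$$

The claim follows from (3.5), $\kappa_dr^2=2\delta^3$ and $\Lambda\ge1$.

Let $d=2$. By (3.2) and (3.5), the number $n$ of nonempty $K_j$ satisfies

$$8(1-\epsilon)^2n\le(1+\eta)r^{-2}\mathcal E_\alpha(\phi).$$

For small $\alpha$, each square $rQ_j$ contains at most one point of an $r|\log\alpha|$-separated set. This proves part 2. Let $\omega$ be the maximum of the logarithmic cutoffs with radii $Mr$ and $\Lambda r$ around the centers of these $n$ squares. Then $\|\omega\|^2\le\pi n\Lambda^2r^2$ and $\|\nabla\omega\|^2\le(1+o(1))12\pi n/|\log\alpha|$. Part 1 follows from $r^2|\log\alpha|=3\pi\delta^3$. □

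## 4. The lower bound

Consider a sequence $\alpha\to0$ and arbitrary controls $u=u_\alpha$ with $\hat J_\alpha(u)\le C\delta^2$. Let $y_\xi:=S(u+f_\xi)$, with multiplier $\lambda_\xi$, and set

$$\bar y:=\mathbb E[y],\qquad\bar\lambda:=\mathbb E[\lambda],\qquad v_\xi:=y_\xi-\bar y,\qquad e:=y_{\rm d}-\bar y,\qquad\bar w:=\bar y-\psi=g-e.$$

Then $\bar w\ge0$, and the cost splits into bias, variance and control cost:

$$\hat J_\alpha(u)=\tfrac12\|e\|^2+\tfrac12\mathbb E\|v\|^2+\tfrac\alpha2\|u\|^2. \tag{4.1}$$

Lemma 2.2 gives $\|\Delta e\|\le\|u\|+C$. Since $\sqrt\alpha\le C\delta^3$, the measures $\rho_\alpha:=(2\delta^2)^{-1}(e^2+\alpha|\Delta e|^2)\,dx$ satisfy

$$\delta^{-2}\hat J_\alpha(u)\ge\rho_\alpha(\bar\Omega)+\tfrac12\mathbb E\|v/\delta\|^2-o(1). \tag{4.2}$$

After passing to a subsequence, $\rho_\alpha\overset{*}{\rightharpoonup}\rho$ on $\bar\Omega$ and $v/\delta\rightharpoonup z$ in $L^2(\Xi\times\Omega)$. We write the absolutely continuous part of $\rho$ as $g^2q\,dx$.

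Since $\alpha\|\nabla e\|^2\le\alpha\|e\|\|\Delta e\|=o(\delta^2)$, the product rule gives

$$\frac{\mathcal E_\alpha(\chi e/g)}{2\delta^2}\to\int\frac{\chi^2}{g^2}\,d\rho\qquad\text{for all }\chi\in C_c^\infty(\Omega). \tag{4.3}$$

The contact sets depend on $\xi$. The next lemma replaces all of them by the deterministic set

$$N_\alpha:=\{x\in\Omega:\bar y(x)-\psi(x)\le\delta^{1/2}g(x)\}. \tag{4.4}$$

**Lemma 4.1.** *Let $B\Subset\Omega$ be an open ball. Let $\omega=\omega_\alpha\in H^1(B)$ satisfy $0\le\omega\le1$, $\omega=1$ a.e. on $B\cap N_\alpha$, $\|\omega\|_B\to0$ and $\limsup\delta\|\nabla\omega\|_B^2\le\Theta<\infty$. Then*

$$\Big(\int_B\sigma\,dx\Big)^2\le\Theta\int_B\mathbb E[\tilde fz]\,dx.$$

*Proof.* The fluctuation solves

$$-\Delta v_\xi=\tilde f_\xi+\lambda_\xi-\bar\lambda. \tag{4.5}$$

Complementarity gives $\lambda_\xi v_\xi=-\lambda_\xi\bar w$, and we have $\mathbb E[\bar\lambda v]=0$. Test (4.5) with $\chi v_\xi$, where $0\le\chi\in C_c^\infty(\Omega)$, and take expectations:

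$$\mathbb E\int\chi|\nabla v|^2+\int\chi\bar\lambda\bar w=\mathbb E\int\chi\tilde fv+\tfrac12\mathbb E\int v^2\Delta\chi=\delta\Big(\int\chi\,\mathbb E[\tilde fz]+o(1)\Big).$$

Both terms on the left are nonnegative. We take $\chi=1$ on $B$ and let $\chi$ decrease to $1_{\bar B}$. Since $\bar w\ge c\delta^{1/2}$ on $B\setminus N_\alpha$, we obtain

$$\limsup\delta^{-1}\mathbb E\|\nabla v\|_B^2\le\int_B\mathbb E[\tilde fz],\qquad\int_{B\setminus N_\alpha}\bar\lambda\le C\delta^{1/2}. \tag{4.6}$$

Now let $\theta:\Xi\times B\to\mathbb R$ be measurable, with $\theta_\xi\in C_c^\infty(B)$, with $\theta$ and $\nabla\theta$ bounded, and with $\mathbb E[\theta^2]\le1$ on $B$. Testing (4.5) with $\theta_\xi(1-\omega)$ gives

$$\mathbb E\int_B\tilde f\theta(1-\omega)=-\mathbb E\int_B\theta\,\nabla v\cdot\nabla\omega+\mathbb E\int_B(1-\omega)\big(\nabla v\cdot\nabla\theta-(\lambda-\bar\lambda)\theta\big).$$

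By (4.6), the last expectation is $O(\delta^{1/2})$. The first term on the right is at most $(\mathbb E\|\nabla v\|_B^2)^{1/2}\|\nabla\omega\|_B$. Therefore

$$\mathbb E\int_B\tilde f\theta\le\Big(\Theta\int_B\mathbb E[\tilde fz]\Big)^{1/2}.$$

Truncation, cutoff and mollification in $x$ preserve the constraint $\mathbb E[\theta^2]\le1$. Hence $\theta$ may tend to $1_{\{\sigma>0\}}\tilde f/\sigma$ in $L^2(\Xi\times B)$, and the left side tends to $\int_B\sigma$. □

**Proposition 4.2.** *Let $s:=\mathbb E[z^2]^{1/2}$. Then $\sigma^2\le q\,\mathbb E[\tilde fz]\le q\sigma s$ a.e. in $\Omega$, and*

$$\liminf\delta^{-2}\hat J_\alpha(u_\alpha)\ge\int_\Omega g^2q+\tfrac12s^2\,dx\ge\tfrac32\int_\Omega g^{4/3}\sigma^{2/3}\,dx. \tag{4.7}$$

*Proof.* Let $B\Subset\Omega$ be a ball, and let $\chi\in C_c^\infty(\Omega,[0,1])$ equal $1$ on $B$. The function $\phi:=\chi e/g$ satisfies $\phi\le1$, and $\phi\ge1-\delta^{1/2}$ on $B\cap N_\alpha$. By (4.3), the functions $\omega$ from Lemma 3.3 satisfy $\|\omega\|\le C/|\log\delta|$. They are admissible in Lemma 4.1 with $\Theta=(1+\eta)\int\chi^2g^{-2}d\rho$. Letting $\eta\to0$ and $\chi\downarrow1_{\bar B}$, we find

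$$\Big(\int_B\sigma\Big)^2\le\int_{\bar B}g^{-2}\,d\rho\,\int_B\mathbb E[\tilde fz].$$

Divide by $|B|^2$ and shrink $B$. The differentiation theorem for measures and the Cauchy–Schwarz inequality give the first claim.

The first inequality in (4.7) follows from (4.2). The second follows from the pointwise estimate

$$\tfrac12(g^2q+g^2q+s^2)\ge\tfrac32(g^4q^2s^2)^{1/3}\ge\tfrac32g^{4/3}\sigma^{2/3}.\qquad\square \tag{4.8}$$

## 5. Construction of asymptotically optimal controls

### 5.1. The control

Fix $\eta>0$ and take $\phi,\nu,O,R$ from Lemma 3.2. Fix a positive function $k\in C^\infty(\mathbb R^d)$, which will approximate $1/m$. Set $\ell:=(\delta/R)^{1/d}$. Since $r^dR$ is comparable to $\delta^3$, the ratio $\ell/r$ is comparable to $\delta^{-2/d}$. Consequently,

$$\ell\to0,\qquad\ell/r\to\infty,\qquad r^{2-d}\le CR,\qquad\ell^{2-d}=o(R),\qquad\ell^2=o(\delta). \tag{5.1}$$

For $d=2$, we also have $\frac1{2\pi}\log(\ell/r)=R+O(1)$.

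Tile $\mathbb R^d$ by cubes of side $\sqrt\ell$. Cut the cube with center $x_0$ into $n^d$ congruent cubic cells, where $n:=\lceil\ell^{-1/2}k(x_0)^{-1/d}\rceil$. Let $Q_i$ be the cells contained in $\Omega$, and let $X=\{x_i\}$ be the set of their centers. Uniformly in $i$ and $x\in Q_i$,

$$R|Q_i|=(1+o(1))\,\delta k(x). \tag{5.2}$$

Next, we truncate the load. For fixed $t>0$,

$$\mathbb E\int\tilde f^21_{\{|\tilde f|>t/\delta\}}\le\frac{\delta^2}{t^2}\,\mathbb E\int\tilde f^41_{\{|\tilde f|>t/\delta\}}=o(\delta^2).$$

Hence we can choose $\tau=\tau_\alpha\to0$, $\tau>0$, so slowly that

$$F:=\tau^2/\delta\quad\text{and}\quad h_\xi:=\tilde f_\xi1_{\{|\tilde f_\xi|\le F\}}\quad\text{satisfy}\quad\mathbb E\|\tilde f-h\|^2=o(\delta^2). \tag{5.3}$$

The pins are the sets $O_i:=x_i+rO$. We define

$$e_0:=g\sum_i\phi\Big(\frac{\cdot-x_i}r\Big),\qquad y_0:=y_{\rm d}-e_0,\qquad\lambda_0:=\frac{\tau}{r^2}\sum_i1_{O_i},\qquad u:=-\Delta y_0-\lambda_0-\bar f.$$

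For small $\alpha$, the $i$-th summand of $e_0$ is supported in the interior of $Q_i$. Thus $y_0\ge\psi$, with equality on the pins, and $y_0=S(u+\bar f)$ with multiplier $\lambda_0$. The term $\lambda_0$ is a preload that keeps the state from lifting off the pins.

By (5.2), $\#X\le CR/\delta$ and $\sum_ig(x_i)^2=(R/\delta)(\int_\Omega g^2/k+o(1))$. Each pin contributes $r^d(g(x_i)^2\mathcal E(\phi)+O(r))$ to $\mathcal E_\alpha(e_0)$. Moreover, $\alpha\|\lambda_0\|^2\le C\tau^2r^d\#X=o(\delta^2)$, so that $\sqrt\alpha\,\|u-\Delta e_0\|=o(\delta)$. With (3.4), we obtain

$$\limsup\delta^{-2}\big(\tfrac12\|e_0\|^2+\tfrac\alpha2\|u\|^2\big)\le(1+\eta)\int_\Omega g^2/k\,dx. \tag{5.4}$$

### 5.2. The response to the load

Let $h\in L^\infty(\Omega)$ with $|h|\le F$, and set $v:=S(u+\bar f+h)-y_0$. All estimates in this subsection are uniform in $h$.

**Lemma 5.1.** *For small $\alpha$, it holds that $0\le v\le C\tau^2$ on the pins. In particular,*

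$$v^2\le C\tau r^2\lambda_0v\quad\text{on }\textstyle\bigcup_iO_i. \tag{5.5}$$

*Proof.* The lower bound holds because $y_0=\psi$ on the pins. For the upper bound we construct a supersolution.

Since $\Omega$ is Lipschitz, there is $\ell_1=C\ell$ with $\operatorname{dist}(x,X)<\ell_1$ for all $x\in\Omega$. Choose $c$ with $B_c(0)\subset O$. Define $\beta$ on $[0,\ell_1]$ by $\beta(0)=0$ and

$$\beta'(t)=\frac Fd\,t\,\Big(\frac{\ell_1^d}{\max\{t,cr\}^d}-1\Big).$$

Then $\beta$ is increasing and $\beta(\ell_1)\le CF\ell^dR=C\tau^2$. On $B_{\ell_1}(x_i)$ we have

$$-\Delta\beta(|\cdot-x_i|)=F-F\Big(\frac{\ell_1}{cr}\Big)^d1_{B_{cr}(x_i)}\ge F-\lambda_0.$$

Here we used $F(\ell_1/(cr))^d\le C\tau^2/(Rr^d)\le C\tau^2r^{-2}\le\tau r^{-2}$.

Locally in $\Omega$, the Lipschitz function $\hat v:=\beta(\operatorname{dist}(\cdot,X))\ge0$ is a minimum of finitely many of these supersolutions. Hence $-\Delta\hat v\ge F-\lambda_0$ in $\Omega$, and therefore $-\Delta(y_0+\hat v)\ge u+\bar f+h$. Part 3 of Lemma 2.2 gives $v\le\hat v\le C\tau^2$. □

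**Lemma 5.2.** *It holds that*

$$\|v\|\le(1+o(1))\,\delta\|kh\|,\qquad\|v\|_{\operatorname{supp}e_0}\le o(\delta)\|h\|.$$

*Proof.* Set $\mathcal D:=\int_\Omega k(|\nabla v|^2+\lambda_0v)\,dx$. Both terms in the integrand are nonnegative. We first show that

$$\|v\|^2\le(1+o(1))\,\delta\,\mathcal D. \tag{5.6}$$

Fix a cell $Q=Q_i$, let $B$ be its inscribed ball, and put $\nu_r:=r^{-d}\nu((\cdot-x_i)/r)$. Let $U\in H_0^1(B)$ solve $-\Delta U=\nu_r$. The Green function of $B$ is at most $\Gamma(x-x')$ for $d\ge3$, and at most $\frac1{2\pi}\log(\operatorname{diam}B/|x-x'|)$ for $d=2$. Hence $\|\nabla U\|_B^2\le(1+o(1))R$.

By the Poisson formula, $p:=-\partial_nU$ is a probability density on $\partial B$ with $p\le C\ell^{1-d}$. Green's formula reads

$$\int_{\partial B}pv=\int_B\nu_rv-\int_B\nabla U\cdot\nabla v.$$

The trace and Poincaré inequalities give $\|v-\int_{\partial B}pv\|_Q\le C\ell\|\nabla v\|_Q$. Therefore

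$$|Q|^{-1/2}\|v\|_Q\le\big(\|\nabla U\|_B+C\ell^{1-d/2}\big)\|\nabla v\|_Q+\int_B\nu_rv.$$

By (5.5) and (5.1),

$$\Big(\int_B\nu_rv\Big)^2\le Cr^{-d}\|v\|_{O_i}^2\le C\tau R\int_Q\lambda_0v.$$

The Cauchy–Schwarz inequality, (5.1) and (5.2) now yield

$$\|v\|_Q^2\le(1+o(1))\,\delta\int_Qk(|\nabla v|^2+\lambda_0v).$$

The part of $\Omega$ that is not covered by the cells $Q_i$ lies within distance $C\ell$ of $\partial\Omega$. By Hardy's inequality on Lipschitz domains, it contributes at most $C\ell^2\|\nabla v\|^2=o(\delta)\mathcal D$ to $\|v\|^2$. This proves (5.6).

Let $\lambda$ be the multiplier of $y_0+v$. Then $-\Delta v=h+\lambda-\lambda_0$. Moreover, $\lambda v\le0$, because $y_0+v=\psi\le y_0$ wherever $\lambda>0$. Testing with $kv$ gives

$$\mathcal D\le\int khv+\tfrac12\int v^2\Delta k\le\|kh\|\|v\|+C\|v\|^2.$$

Together with (5.6), this proves the first claim and the bound $\mathcal D\le C\delta\|h\|^2$.

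Finally, the support of $e_0$ is covered by disjoint balls $D_i$ of radius $Cr$ with $O_i\subset D_i\subset Q_i$. Poincaré's inequality gives

$$\|v\|_{D_i}^2\le Cr^2\|\nabla v\|_{D_i}^2+C\|v\|_{O_i}^2.$$

By (5.5), the sum over $i$ is at most $Cr^2\mathcal D\le C\delta^4\|h\|^2$. □

### 5.3. The optimal value

**Proposition 5.3.** *It holds that $\limsup\delta^{-2}V(\alpha)\le\frac32\int_\Omega g^{4/3}\sigma^{2/3}\,dx$.*

*Proof.* Let $v_\xi$ be the response to $h_\xi$. By (5.3) and the Lipschitz continuity of $S$,

$$S(u+f_\xi)-y_{\rm d}=-e_0+v_\xi+o(\delta)\quad\text{in }L^2(\Xi\times\Omega).$$

Lemma 5.2 and (5.4) give $\mathbb E\int e_0v=o(\delta^2)$ and $\mathbb E\|v\|^2\le(1+o(1))\delta^2\int k^2\sigma^2$. Using (5.4) once more and letting $\eta\to0$, we obtain

$$\limsup\delta^{-2}V(\alpha)\le\int_\Omega\frac{g^2}k+\frac{\sigma^2k^2}2\,dx$$

for every smooth positive $k$. By mollification, this extends to measurable $k$ that are bounded and bounded away from zero.

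For fixed $x$, the integrand is convex in $k$. Its infimum is $\frac32g^{4/3}\sigma^{2/3}$ and is approached as $k\to1/m(x)\in(0,\infty]$. Let $k_n$ be the projection of $1/m$ onto $[1/n,n]$. The corresponding integrands are bounded by $g^2+\sigma^2/2$, so dominated convergence completes the proof. □

**Theorem 5.4 (Asymptotics of the optimal value).** *Under Assumption 2.1, and with $\delta$ from (1.1),*

$$\lim_{\alpha\to0}\frac{V(\alpha)}{\delta^2}=\frac32\int_\Omega(y_{\rm d}-\psi)^{4/3}\sigma^{2/3}\,dx.$$

*Proof.* By Proposition 5.3, minimizers satisfy $\hat J_\alpha(u_\alpha)\le C\delta^2$. Thus Proposition 4.2 applies along a subsequence of every sequence $\alpha\to0$ and gives the matching lower bound. □

## 6. Characterization of optimal states

We return to the notation of Section 4 and recall that $m=(\sigma/g)^{2/3}$. Quotients by $m$ are set to zero where $\sigma=0$.

**Theorem 6.1.** *Let Assumption 2.1 hold with $\sigma\not\equiv0$, and let $u_\alpha$ be any controls with $\hat J_\alpha(u_\alpha)/V(\alpha)\to1$.*

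1. *The fluctuations of the state satisfy*
$$\frac{y_\xi-\bar y}\delta\to\frac{f_\xi-\bar f}m\quad\text{strongly in }L^2(\Xi\times\Omega).$$
2. *Each of the three terms in (4.1) equals $(\frac13+o(1))V(\alpha)$.*
3. *Let $B\Subset\Omega$ be a ball with $\int_B\sigma>0$. For small $\alpha$, the set $B\cap\{y_\xi=\psi\}$ has positive measure with positive probability. Its expected measure is $O(\delta^2)$.*
4. *Let $d=2$, and let $X_\alpha$ be a maximal $r|\log\alpha|$-separated subset of the set $N_\alpha$ from (4.4). Then, for every ball $B\Subset\Omega$,*
$$\#(X_\alpha\cap B)=\frac{|\log\alpha|}{12\pi\delta}\Big(\int_Bm\,dx+o(1)\Big).$$

*Proof.* Since the limits are uniquely determined, it suffices to argue along subsequences as in Section 4.

1\. By Theorem 5.4, equality holds throughout (4.7), and hence a.e. in (4.8). Where $\sigma=0$, this gives $q=s=0$. Elsewhere it gives $g^2q=s^2$ and $qs=\sigma$, so that $q=m$. It also forces $\mathbb E[\tilde fz]=\sigma s$, so that $z=\tilde f/m$. Comparison with (4.2) shows that $\rho=g^2m\,dx$ and $\mathbb E\|v/\delta\|^2\to\mathbb E\|z\|^2$. Thus the convergence is strong.

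2\. We have $\frac12\mathbb E\|z\|^2=\frac12\int g^{4/3}\sigma^{2/3}$, which settles the variance. Put $c_\alpha:=\frac\alpha2\|u_\alpha\|^2/V(\alpha)$. For fixed $t>0$, Theorem 5.4 gives $V(t\alpha)/V(\alpha)\to t^{1/3}$. The inequality $V(t\alpha)\le\hat J_{t\alpha}(u_\alpha)$ then reads

$$t^{1/3}-1\le(t-1)c_\alpha+o(1).$$

Letting $t\to1$ from both sides, we find $c_\alpha\to\frac13$. The bias is the remainder.

3\. If the first claim failed along a sequence, (4.5) would read $-\Delta v_\xi=\tilde f_\xi$ in $B$ almost surely. Since $v\to0$ in $L^2(\Xi\times\Omega)$, this would imply $\sigma=0$ a.e. on $B$. The second claim holds because $|y_\xi-y_{\rm d}|=g\ge c$ on $B\cap\{y_\xi=\psi\}$.

4\. Let $\gamma_\alpha$ be the counting measure of $X_\alpha$ multiplied by $12\pi\delta/|\log\alpha|$. We apply part 2 of Lemma 3.3 to $\chi e/g$ and let $\chi\downarrow1_{\bar B}$. Using (4.3), $\rho=g^2m\,dx$ and $r^2|\log\alpha|=3\pi\delta^3$, we obtain $\limsup\gamma_\alpha(B)\le\int_Bm$ for all balls $B\Subset\Omega$. Along a subsequence, $\gamma_\alpha$ therefore converges vaguely in $\Omega$ to a measure $m'\,dx$ with $m'\le m$.

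By maximality, the discs of radius $r|\log\alpha|$ around $X_\alpha$ cover $N_\alpha$. Let $\omega$ be the maximum of the logarithmic cutoffs with radii $r|\log\alpha|$ and $r\Lambda$ around the points of $X_\alpha$. Since $r\Lambda\to0$ and $\log(\Lambda/|\log\alpha|)\sim\frac16|\log\alpha|$, we have

$$\limsup\delta\|\nabla\omega\|_B^2\le\int_Bm',\qquad\|\omega\|_B^2\le C\frac{|\log\alpha|}\delta r^2\Lambda^2\le C\delta^2\Lambda^2\to0.$$

Lemma 4.1 and part 1 give $(\int_B\sigma)^2\le\int_Bm'\int_B\sigma^2/m$. Shrinking $B$ shows that $m'\ge m$ a.e. Hence $m'=m$, and the claim follows. □

**Remark 6.2.** To leading order, part 1 is the response produced by the feedback force $-(m/\delta)(y_\xi-\bar y)$. The control cannot observe the load, and this force is supplied by the multiplier of the obstacle.

## 7. Consequences and limitations

### 7.1. Rough data

The variance can still be removed when the load and the target are rough.

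**Corollary 7.1.** *Keep $\Omega$ and $\psi$ from Assumption 2.1. In (P$_\alpha$), replace the load by any $f\in L^2(\Xi,H^{-1}(\Omega))$ and the target by any $y^*\in L^2(\Omega)$. Then $V(\alpha)\to\frac12\|(\psi-y^*)^+\|^2$.*

*Proof.* The lower bound follows from $y_\xi\ge\psi$.

Consider the functions $y':=y_{\rm d}+\chi(g'-g)$, where $\chi\in C_c^\infty(\Omega,[0,1])$ and $g'$ is smooth and positive. They are admissible targets in Assumption 2.1, and they approximate $\max\{y^*,\psi\}$ in $L^2(\Omega)$. Likewise, $f$ can be approximated in $L^2(\Xi,H^{-1}(\Omega))$ by bounded loads $f'$.

Proposition 5.3 provides a control $u$ for which $\mathbb E\|S(u+f'_\xi)-y'\|^2$ is arbitrarily small. By the global Lipschitz continuity of $S$, the quantity $\mathbb E\|S(u+f_\xi)-\max\{y^*,\psi\}\|^2$ can be made arbitrarily small as well. Fix such a $u$ and let $\alpha\to0$. □

### 7.2. Local and global minimizers

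For a deterministic load, a subharmonic obstacle and a convex objective, Christof and Wachsmuth [6] proved that the control problem has only one local solution (for $d\le3$ and convex or $C^{1,1}$ domains). A random load destroys this property, and the resulting loss has no uniform bound.

**Example.** Let $d\in\{2,3\}$ and $y_{\rm d}=0$, and let $f\not\equiv0$ be bounded with mean zero. Write $G:=(-\Delta)^{-1}$, and let $\psi\equiv-H$ with $H>\operatorname{ess\,sup}_\xi\|Gf_\xi\|_{L^\infty}$. Since $G:L^2(\Omega)\to L^\infty(\Omega)$ is bounded, no contact occurs for $u$ near $0$. There,

$$\hat J_\alpha(u)=\tfrac12\mathbb E\|Gf\|^2+\tfrac12\|Gu\|^2+\tfrac\alpha2\|u\|^2.$$

Thus $u=0$ is a strict local minimizer for every $\alpha$, and the subgradient of [9] vanishes there. By Theorem 5.4, its cost exceeds the optimal one by a factor of order $\delta^{-2}\to\infty$. No stationarity test can reject this point.

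### 7.3. The assumptions on the randomness

The space $L^4$ in Assumption 2.1 cannot be replaced by any larger Lebesgue space $L^{p'}$, $p'<4$.

**Proposition 7.2.** *Let parts 1 and 2 of Assumption 2.1 hold. Let $f_\xi\equiv\xi$, where $P(\xi>t)=t^{-p}$ for $t\ge1$ and $2<p<4$. Then $V(\alpha)\ge c\,\alpha^{(p-2)/(2p-2)}$ for $\alpha\le1$. In particular, $V(\alpha)/\delta^2\to\infty$.*

*Proof.* Let $u$ be optimal and write $V=V(\alpha)\le V(1)$. Fix $0\le\theta\in C_c^\infty(\Omega)$ with $\int\theta=1$. There is $\xi_0\in[1,2]$ with $\|y_{\xi_0}-y_{\rm d}\|^2\le CV$. The contact set of $y_{\xi_0}$ therefore meets $\operatorname{supp}\theta$ in a set of measure at most $CV$. By Lemma 2.2,

$$\xi_0+\int\lambda_{\xi_0}\theta\le2+C\sqrt V(\|u\|+1)\le t:=C(1+V/\sqrt\alpha).$$

Since $\lambda_\xi\ge0$, we get

$$\xi-t\le\int(y_\xi-y_{\xi_0})(-\Delta\theta)\le C\|y_\xi-y_{\xi_0}\|.$$

Hence $ct^{2-p}\le\mathbb E[((\xi-t)^+)^2]\le CV$, that is, $V(1+V/\sqrt\alpha)^{p-2}\ge c$. This gives the lower bound. Its exponent is less than $\frac13$ because $p<4$. □

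**Remark 7.3.**

1. Theorem 5.4 holds with the same constant for $-\operatorname{div}(A\nabla\,\cdot)$ if $A$ is a constant symmetric positive definite matrix. Indeed, the substitution $x=A^{1/2}x'$ multiplies both sides by the same Jacobian.
2. Randomness in the operator cannot be removed in general. For $\psi=0$, $f=0$ and the operator $-a_\xi\Delta$ with a scalar $a_\xi\in[1,2]$, the states are $S(u)/a_\xi$. The cost is then at least $\frac12\|y_{\rm d}\|^2\big(1-\mathbb E[a^{-1}]^2/\mathbb E[a^{-2}]\big)$, which is positive unless $a$ is deterministic.
3. Variable coefficients, random obstacles, control constraints and the case $d=1$ are not treated here.

## References

[1] D. Adams, L. Hedberg, *Function spaces and potential theory.* Springer, 1996.

[2] A. Alphonse, *Optimality conditions for risk-averse control of elliptic variational inequalities under uncertainty.* arXiv:2611.40035 (2026).

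[3] A. Alphonse, C. Geiersbach, M. Hintermüller, T.M. Surowiec, *Risk-averse optimal control of random elliptic variational inequalities.* ESAIM Control Optim. Calc. Var. **31** (2025), 71.

[4] G. Buttazzo, F. Santambrogio, N. Varchon, *Asymptotics of an optimal compliance-location problem.* ESAIM Control Optim. Calc. Var. **12** (2006), 752–769.

[5] G. Buttazzo, B. Velichkov, *A shape optimal control problem and its probabilistic counterpart.* arXiv:1704.06490 (2017).

[6] C. Christof, G. Wachsmuth, *On second-order optimality conditions for optimal control problems governed by the obstacle problem.* arXiv:1906.09065 (2019).

[7] D. Cioranescu, F. Murat, *A strange term coming from nowhere.* In: Topics in the mathematical modelling of composite materials, Birkhäuser (1997), 45–93.

[8] G. Dal Maso, P. Longo, *Γ-limits of obstacles.* Ann. Mat. Pura Appl. **128** (1981), 1–50.

[9] L. Hertlein, A.-T. Rauls, M. Ulbrich, S. Ulbrich, *An inexact bundle method and subgradient computations for optimal control of deterministic and stochastic obstacle problems.* In: Non-smooth and complementarity-based distributed parameter systems, Birkhäuser (2022).

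[10] D. Kinderlehrer, G. Stampacchia, *An introduction to variational inequalities and their applications.* SIAM, 2000.

[11] V. Maz'ya, *Sobolev spaces with applications to elliptic partial differential equations.* Springer, 2011.

[12] J. Rauch, M. Taylor, *Potential and scattering theory on wildly perturbed domains.* J. Funct. Anal. **18** (1975), 27–59.

[13] A.-T. Rauls, G. Wachsmuth, *Generalized derivatives for the solution operator of the obstacle problem.* Set-Valued Var. Anal. **28** (2020), 259–285.

[14] J.-F. Rodrigues, *Obstacle problems in mathematical physics.* North-Holland, 1987.

[15] M.H. Strömqvist, *Optimal control of the obstacle problem in a perforated domain.* Appl. Math. Optim. **66** (2012), 239–255.
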